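# THE COST OF CONSTRAINT PRECONDITIONING WITH INNER ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint preconditioner makes GMRES terminate in $k+2$ steps when the preconditioned reduced Hessian has $k$ distinct eigenvalues. We determine what this property is worth when the preconditioner cannot be factorized and the constraint matrix is accessible only through matrix-vector products. The setting is exact arithmetic, a positive definite leading block, and the worst case over all dimensions. For every prescribed set of $k$ eigenvalues, the optimal cost over all randomized algorithms is that of $k+2$ inner solves, each carried to the full final accuracy. The constant is exact in the limit in which first the tolerance tends to zero and then the bound on the leading block tends to infinity, and explicit bounds hold before the limit. For an arbitrary compact spectrum, the cost per digit at high accuracy is governed by an iteration count for the *inverse* of the reduced matrix. When the bound on the leading block is at least four times the square of the reduced condition number, this determines the cost up to a factor depending only on that condition number.

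**Key words.** constraint preconditioning, indefinite matrices, inner-outer iteration, matrix-vector complexity

**AMS subject classifications.** 65F08, 65F10, 65Y20

## 1. Introduction

We consider the indefinite system

$$
\underbrace{\begin{bmatrix}A&B^T\\ B&0\end{bmatrix}}_{\mathcal A}\begin{bmatrix}x_1\\x_2\end{bmatrix}=\begin{bmatrix}b_1\\b_2\end{bmatrix},\tag{1.1}
$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite and $B\in\mathbb R^{m\times n}$ has rank $m<n$. A constraint preconditioner

$$
\mathcal G=\begin{bmatrix}G&B^T\\B&0\end{bmatrix}
$$

replaces $A$ by a simpler matrix $G$, which we take to be positive definite. Let the columns of $Z$ be a basis of the nullspace of $B$, and call the eigenvalues of the pencil $(Z^TAZ,Z^TGZ)$ the *reduced eigenvalues*. Keller, Gould, and Wathen [10, Theorem 3.7] proved that if $k$ of these are distinct, then the minimum polynomial of $\mathcal G^{-1}\mathcal A$ has degree at most $k+2$. This holds however poorly $G$ approximates $A$ away from the nullspace. They also noted the main obstacle to using the result: factorizing $\mathcal G$ may be too expensive [10, Remark 4.3].

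*Example 1.1* (inner iterations). A solve with $\mathcal G$ requires a solve with $BG^{-1}B^T$. Suppose that a preconditioner $\hat S$ reduces the condition number of this matrix to $\chi>1$. As $\varepsilon\to0$, Chebyshev iteration reaches accuracy $\varepsilon$ in about

$$
\frac{\log(1/\varepsilon)}{\gamma(\chi)}\quad\text{steps},\qquad\gamma(\chi)=\log\frac{\sqrt\chi+1}{\sqrt\chi-1}.\tag{1.2}
$$

The obvious way to retain termination is to pay this price $k+2$ times.

Much work has sought something cheaper. Inexact constraint preconditioners are studied in [1, 13, 18], and inexact versions of the projected conjugate gradient method of [7] in [17]. The theory of inexact Krylov methods [19, 20] allows inner tolerances to be relaxed. One may also use warm starts, recycle subspaces, or abandon the nested structure altogether. Our question is whether *any* method can exploit the reduced spectrum without paying for each inner solve.

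We count products with $B$ and $B^T$ and make all other work free, including solves with $A$. We scale $G$ so that the reduced eigenvalues lie in a given set $\Sigma\subset[1,\kappa]$, and assume $\frac14G\preceq A\preceq MG$ with $M>\kappa$. Let $N_*$ be the optimal worst-case cost of accuracy $\varepsilon$, as made precise in Definition 2.1. Our main result, Theorem 4.1, states that for **every** set $\Sigma$ of $k$ points,

$$
\sqrt\theta\,(k+2)\,\frac{\log(1/(4M\varepsilon))}{\gamma(\chi)}-1\;\le\;N_*\;\le\;(k+2)\left\lceil\frac{\log((8M)^{k+2}/\varepsilon)}{\gamma(\chi)}\right\rceil.\tag{1.3}
$$

Here $\theta=\theta(\Sigma,M)$ is explicit and tends to $1$ as $M\to\infty$. In this limit the number $k+2$, which arose as a bound for one preconditioner, is the number of full-accuracy inner solves that the problem itself requires.

For general $\Sigma$, let $d$ be the worst-case number of MINRES steps that reduce the residual by the factor $\kappa/M$ for a matrix with spectrum in $\Sigma^{-1}$. If $\chi\ge2$, $M\ge4\kappa^2$, and $\varepsilon$ is small, Theorem 4.5 shows that $N_*$ has order $d\sqrt\chi\log(1/\varepsilon)$, up to a factor $O(\min\{d,\sqrt\kappa\log4\kappa\})$. The inversion of the spectrum matters. In Example 5.3, $\nu$ large outlying eigenvalues *add* at most $\nu$ steps when the preconditioner is exact, but *multiply* the optimal cost by $\nu$ when it is not.

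The closest earlier results are the lower bounds for affinely constrained optimization of Scaman et al. [16] and Salim et al. [15]. They have order $\sqrt{M\chi}\log(1/\varepsilon)$ and do not prescribe the reduced spectrum. For unconstrained systems, see Nemirovsky [11] and Dereziński, Epperly, and Meyer [5]. These arguments rest on the number of *successive* products needed, that is, on the degree of a polynomial. No degree bound can give (1.3), since Theorem 4.2 shows that the $k+2$ solves can run concurrently. We use a determinant instead. The use of rank to measure the size of a noncommutative computation goes back to Nisan [12].

Section 2 constructs the difficult problems, and section 3 proves the lower bound. Section 4 gives the corresponding algorithms, and section 5 evaluates the bounds for three kinds of spectra.

## 2. Preconditioning $\mathcal A$ with inner iterations

### 2.1. The model

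Replacing $A$ by $G^{-1/2}AG^{-1/2}$ and $B$ by $\hat S^{-1/2}BG^{-1/2}$, we assume from now on that $G$ and $\hat S$ are identity matrices. An inner iteration then uses one product with $B$ and one with $B^T$. Solutions and right-hand sides are measured in the dual norms

$$
\|x\|_B^2=\|x_1\|^2+\|B^Tx_2\|^2,\qquad\|b\|_*^2=\|b_1\|^2+b_2^T(BB^T)^{-1}b_2,
$$

which do not depend on the scaling of the constraints.

**Definition 2.1.** *Let $\Sigma\subset[1,\kappa]$ be nonempty and compact, and let $M>\kappa$, $\chi>1$, and $0<\varepsilon<1$. The class $\mathcal C(\Sigma,M,\chi)$ consists of the systems (1.1), of all dimensions, whose reduced eigenvalues lie in $\Sigma$ and for which*

$$
\tfrac14I\preceq A\preceq MI,\qquad I\preceq BB^T\preceq\chi I.
$$

*A solver of cost $N$ is a possibly randomized algorithm, in exact arithmetic, that receives $A$, $b$, and the parameters of the class. It makes at most $N$ adaptively chosen products with $B$ and at most $N$ with $B^T$, and returns $\tilde x$. The number $N_*$ is the least cost of a solver that achieves $\|\tilde x-x\|_B\le\varepsilon\|b\|_*$ with probability at least $2/3$ on every system in the class.*

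Let $P$ be the orthogonal projector onto the nullspace of $B$, and put

$$
\Pi=I-P,\qquad\Phi=Z(Z^TAZ)^{-1}Z^T.
$$

For $b=(g,Bh)$, the solution of (1.1) satisfies

$$
\begin{bmatrix}x_1\\B^Tx_2\end{bmatrix}=\mathcal S\begin{bmatrix}g\\h\end{bmatrix},\qquad
\mathcal S=\begin{bmatrix}\Phi&I-\Phi A\\I-A\Phi&A\Phi A-A\end{bmatrix}.\tag{2.1}
$$

The matrix $\mathcal S$ depends on $B$ only through its nullspace.

For a compact set $E\subset(0,\infty)$, write $E^{-1}=\{1/\lambda:\lambda\in E\}$ and

$$
r_j(E)=\min\Big\{\max_E|R|:\ \deg R\le j,\ R(0)=1\Big\}.
$$

We use the following classical facts; see [8]. If $E$ has more than $j$ points, the minimizer has $j$ zeros in the convex hull of $E$ and equioscillates at $j+1$ points of $E$. If $\ell_i$ are the values at $0$ of the Lagrange basis polynomials for these points, then

$$
\sum_i\ell_i=1,\qquad\sum_i|\ell_i|=1/r_j(E).\tag{2.2}
$$

For an interval, $r_j([a,b])=1/\cosh(j\gamma(b/a))$. Also,

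$$
\gamma(t)=2\operatorname{arsinh}\frac1{\sqrt{t-1}},\qquad\frac2{\sqrt t}\le\gamma(t)\le\frac2{\sqrt{t-1}}.\tag{2.3}
$$

The letter $C$ and the symbols $O,\Theta$ refer to absolute constants. For the rest of this section, fix $k\ge1$ such that $\Sigma$ has at least $k$ points, and set

$$
r=r_{k-1}(\Sigma^{-1}),\qquad\theta=\frac{M-\kappa}{M+3\kappa/r}.\tag{2.4}
$$

### 2.2. Eigenvalue distribution

We construct a small problem with reduced eigenvalues in $\Sigma$ for which $\Phi$ is block tridiagonal.

Choose $\mu_1,\dots,\mu_k\in\Sigma^{-1}$ as in (2.2), with $j=k-1$. There is a symmetric tridiagonal matrix $J$ with these eigenvalues that has negative off-diagonal entries and is unchanged when the order of the indices is reversed [2]. Its orthonormal eigenvectors $w_i$ satisfy $w_i(k)=\pm w_i(1)$. Both $J$ and $J-I/M$ are irreducible Stieltjes matrices, so their inverses have positive entries.

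Put $\tau=(J^{-1})_{1k}>0$. Since $(J^l)_{1k}=0$ for $0\le l\le k-2$, we have $(J^{-1}R(J))_{1k}=\tau R(0)$ whenever $\deg R\le k-1$. Taking for $R$ the Lagrange polynomials gives

$$
w_i(1)w_i(k)=\tau\mu_i\ell_i,\qquad w_i(1)^2=\tau\mu_i|\ell_i|.
$$

Let $\xi=(J-I/M)^{-1}(e_1+e_k)$. This vector is positive and $\xi_1=\xi_k$. By (2.2),

$$
(J^{-1})_{11}=\frac\tau r,\qquad
\xi_1=\tau\sum_i\frac{\mu_i(|\ell_i|+\ell_i)}{\mu_i-1/M}\le\tau\Big(1+\frac1r\Big)\frac M{M-\kappa}.\tag{2.5}
$$

Define positive semidefinite $2\times2$ matrices

$$
H_i=-J_{i,i+1}\begin{bmatrix}\xi_{i+1}/\xi_i&-1\\-1&\xi_i/\xi_{i+1}\end{bmatrix}\quad(1\le i<k),\qquad
H_0=\begin{bmatrix}1/2&(2\xi_1)^{-1/2}\\(2\xi_1)^{-1/2}&1/\xi_1\end{bmatrix},
$$

and obtain $H_k$ from $H_0$ by exchanging the diagonal entries. Put $\Gamma_i=H_i+I/(2M)$.

We work in $E_0\oplus\dots\oplus E_k$, where each $E_i$ is a copy of $\mathbb R^2$. Let $p_i,q_i\in E_i$ be the first and second columns of $\Gamma_i^{1/2}$, and define

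$$
A=\bigoplus_{i=0}^k\tfrac12\Gamma_i^{-1},\qquad Z=[z_1,\dots,z_k],\qquad z_i=q_{i-1}+p_i.
$$

A hat on a vector denotes normalization to unit length.

**Lemma 2.2.** *These matrices satisfy $\frac14I\preceq A\preceq MI$ and*

$$
Z^TAZ=I,\qquad Z^TZ=J,\qquad Z^TAp_0=Z^TAq_k=0.\tag{2.6}
$$

*In particular, the reduced eigenvalues lie in $\Sigma$ and $\Phi=ZZ^T$. Moreover $\|p_i\|^2,\|q_i\|^2\ge1/(2M)$. The unit vectors $u$ and $v$ in the directions of $\Pi p_0$ and $-\Pi q_k$ are well defined, and $c:=v^Tu\ge\theta$.*

*Proof.* The pair $p_i,q_i$ has Gram matrix $\Gamma_i$ in the Euclidean inner product and $\frac12I$ in the $A$-inner product. This gives the norm bounds and the first and last statements of (2.6).

The matrix $J-I/M-\xi_1^{-1}(e_1e_1^T+e_ke_k^T)$ equals the sum of the $H_i$, $1\le i<k$, placed in rows and columns $i,i+1$. Indeed, both matrices annihilate the positive vector $\xi$, and their off-diagonal entries agree. Hence $Z^TZ=J$.

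Every diagonal entry of $\Gamma_i$ is either bounded by a diagonal entry of $J$ or equal to $(1+1/M)/2$, so it is at most $1$. Thus $I/(2M)\preceq\Gamma_i\preceq2I$, which gives the bounds on $A$.

Finally, $Z^T\hat p_0=\alpha e_1$ and $Z^T\hat q_k=\alpha e_k$, where $\alpha^{-2}=\xi_1(1+1/M)$. Since $\Pi=I-ZJ^{-1}Z^T$,

$$
\hat q_k^T\Pi\hat p_0=-\alpha^2\tau\ne0,\qquad\|\Pi\hat p_0\|^2=\|\Pi\hat q_k\|^2=1-\alpha^2\tau/r.
$$

Using (2.5), we obtain

$$
\frac1c=\frac1{\alpha^2\tau}-\frac1r\le\Big(1+\frac1r\Big)\frac{M+1}{M-\kappa}-\frac1r=\frac{M+1+(\kappa+1)/r}{M-\kappa}\le\frac1\theta.\qquad∎
$$

### 2.3. Invariant subspaces

Let $\mathcal U_i=E_0\oplus\dots\oplus E_{i-1}$ for $1\le i\le k$. These subspaces are invariant under $A$. A single rank-one modification makes all of them invariant under $\Pi$ as well.

**Lemma 2.3.** *The matrix $X=\Pi-uv^T/c$ satisfies $X\mathcal U_i\subset\mathcal U_i$ for $1\le i\le k$. Also, $Xp_0=0$ and $q_k^TX=0$.*

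*Proof.* We have

$$
X=\Pi-\frac{\Pi p_0\,q_k^T\Pi}{q_k^T\Pi p_0},\tag{2.7}
$$

which gives the last two identities.

Let $x\in\mathcal U_i$ and $\zeta=J^{-1}Z^Tx$. Entries $i+1,\dots,k$ of $J\zeta$ vanish, so the three-term recurrence determines $\zeta_i,\dots,\zeta_k$ as fixed multiples of $\zeta_k$. The component of $\Pi x=x-Z\zeta$ in $\mathcal U_i^\perp$ depends only on these entries. Therefore the block of $\Pi$ that maps $\mathcal U_i$ to $\mathcal U_i^\perp$ has rank at most one. Since $p_0\in\mathcal U_i$ and $q_k\in\mathcal U_i^\perp$, formula (2.7) performs a step of Gaussian elimination with a nonzero pivot on this block, and so annihilates it. ∎

The matrix $X$ need not be symmetric, but it can be reached from admissible matrices $B^TB$ by analytic continuation. Put $\rho=\exp(-\gamma(1+\theta(\chi-1)))$, and for complex $\eta\ne0$ define

$$
y(\eta)=\frac{\sqrt\rho}{\sqrt c\,(1-\rho^2)}\big[(\eta-\rho)v-(1-\rho\eta)u\big],\qquad W(\eta)=\Pi+y(\eta)\,y(1/\eta)^T.
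$$

**Lemma 2.4.** *The matrix $W(\eta)$ is a Laurent polynomial of degree one whose coefficient of $\eta^{-1}$ has rank at most one, and $W(\rho)=X$. For $|\eta|=1$ it is Hermitian, its nullspace is spanned by the columns of $Z$, and its other eigenvalues lie in $[1,\chi]$.*

*Proof.* If $y(\eta)=y_0+\eta y_1$, the coefficient in question is $y_0y_1^T$. We have $y(\rho)=-\sqrt{\rho/c}\,u$ and $y(1/\rho)=v/\sqrt{\rho c}$, so $W(\rho)=X$. On the unit circle $W=\Pi+yy^*$ with $\Pi y=y$, and by (2.3),

$$
\|y\|^2\le\frac{4\rho}{c(1-\rho)^2}=\frac\theta c(\chi-1)\le\chi-1.\qquad∎
$$

## 3. Convergence

We first treat methods that form linear combinations of the vectors they have generated. Suppose that $b=(g,Bh)$ and write $W=B^TB$. Every product with $B^T$ made by such a method is then a product with $W$. Forming $B^T\tilde x_2$ in order to measure the error accounts for one more.

**Definition 3.1.** *A scheme of length $N$ is a recurrence*

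$$
v_t=W\Big(\beta_th+C_{t0}\,g+\sum_{1\le s<t}C_{ts}v_s\Big),\qquad t=1,\dots,N+1,
$$

*together with the output*

$$
\mathcal F(W)\begin{bmatrix}g\\h\end{bmatrix}=\begin{bmatrix}D_0g+\sum_{s=1}^ND_sv_s\\v_{N+1}\end{bmatrix}.
$$

*Here the $\beta_t$ are real numbers, and the $C_{ts},D_s$ are real polynomials in $A$ of any degree.*

**Lemma 3.2.** *For each $N$, there is a system in $\mathcal C(\Sigma,M,\chi)$ with $b=(g,Bh)$ and $\|b\|_*\le1$ on which the output of every scheme of length $N$ differs from $(x_1,B^Tx_2)$ by at least*

$$
\frac1{2M}\,\rho^{(N+1)/(k+2)}.
$$

*Proof.* Take $A$, $Z$, and $W(\eta)$ from section 2. Define two matrices with orthonormal columns, indexed by $0,\dots,k+1$:

$$
L=\begin{bmatrix}\hat p_0&\cdots&\hat p_k&0\\0&\cdots&0&\hat q_k\end{bmatrix},\qquad
V=\begin{bmatrix}0&\hat q_0&\cdots&\hat q_k\\\hat p_0&0&\cdots&0\end{bmatrix}.
$$

For a given scheme, let

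$$
\Delta(\eta)=\det\big(L^T[\mathcal S-\mathcal F(W(\eta))]V\big).
$$

*Step 1: the value at $\rho$.* We claim that $L^T\mathcal F(X)V$ is strictly upper triangular. This follows from the three parts of Lemma 2.3.

- For the input $(0,\hat p_0)$, all the $v_t$ vanish because $Xp_0=0$. Thus column $0$ is zero.
- For the input $(\hat q_{l-1},0)$ with $1\le l\le k$, all vectors remain in $\mathcal U_l$. Thus column $l$ vanishes in rows $l,\dots,k$.
- Row $k+1$ is zero because $q_k^TX=0$.

Next consider $L^T\mathcal SV$. By (2.1) and (2.6), $\mathcal S$ maps $(0,\hat p_0)$ to $(\hat p_0,-A\hat p_0)$. Hence column $0$ is $(1,0,\dots,0)^T$. Similarly, $q_k^TA\Phi=0$ shows that row $k+1$ is $(0,\dots,0,1)$. For $1\le l\le k$, the vector $\Phi\hat q_{l-1}=ZZ^T\hat q_{l-1}$ has component $\|q_{l-1}\|p_l$ in $E_l$ and no component in later blocks. So $L^T\mathcal SV$ is upper triangular, and for every scheme

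$$
\Delta(\rho)=\prod_{l=1}^k\|q_{l-1}\|\,\|p_l\|\ge(2M)^{-k}.\tag{3.1}
$$

*Step 2: the pole at zero.* Stack $v_1,\dots,v_{N+1}$ into a vector $\mathbf v$, and put $\mathbf W=I_{N+1}\otimes W(\eta)$. For the input $V\zeta$, the recurrence has the form $\mathbf v=\mathbf W(\mathbf C\mathbf v+\mathbf E\zeta)$, and $L^T$ times the error has the form $\mathbf F\zeta-\mathbf D\mathbf v$. The matrices $\mathbf C,\mathbf D,\mathbf E,\mathbf F$ do not depend on $\eta$, and $\mathbf C$ is strictly block lower triangular. Hence $\det(I-\mathbf W\mathbf C)=1$, and the Schur complement formula gives

$$
\Delta(\eta)=\det\begin{bmatrix}I-\mathbf W\mathbf C&\mathbf W\mathbf E\\\mathbf D&\mathbf F\end{bmatrix}.
$$

By Lemma 2.4, the coefficient of $\eta^{-1}$ in this matrix has rank at most $N+1$. After constant row operations, $\eta^{-1}$ occurs in at most $N+1$ rows. Therefore $\eta^{N+1}\Delta(\eta)$ is a polynomial. The essential point is that this exponent does not grow with the order $k+2$ of the minor.

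*Step 3: the error on the circle.* Let $\omega$ be the Poisson probability measure on the unit circle for the point $\rho$. The function $|\eta^{N+1}\Delta(\eta)|^{2/(k+2)}$ is subharmonic. We combine this with (3.1), and apply the arithmetic-geometric mean inequality to the squared singular values, to obtain

$$
\frac{\rho^{2(N+1)/(k+2)}}{4M^2}\le\int|\Delta|^{2/(k+2)}\,d\omega\le\frac1{k+2}\int\big\|[\mathcal S-\mathcal F(W(\eta))]V\big\|_F^2\,d\omega.\tag{3.2}
$$

*Step 4: a single real system.* The last integrand is a trigonometric polynomial of degree at most $2N+2$. By Carathéodory's theorem, there are finitely many nodes $\eta_a$ on the circle and positive weights $\omega_a$ that integrate all such polynomials exactly. They do not depend on the scheme.

Take one copy of $\mathbb C^{(2k+2)\times(k+2)}$ for each node, and regard the direct sum as a real Euclidean space. On copy $a$, let $A$ and $W(\eta_a)$ act by left multiplication, and let $g$ and $h$ be the upper and lower halves of $\sqrt{\omega_a/(k+2)}\,V$. Choose a real matrix $B$ of full row rank such that $B^TB$ is the direct sum of the operators $W(\eta_a)$.

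By Lemmas 2.2 and 2.4, the resulting system belongs to the class, and $\|b\|_*^2\le\|g\|^2+\|h\|^2=1$. The squared error of any scheme on this system is the right side of (3.2). ∎

A general solver may use inner products and may query vectors outside the span of those it has generated. Replication and a random rotation remove both advantages. Reductions of adaptive algorithms to Krylov methods by rotation appear in [11, 3, 5]. We need a version that preserves the number of products exactly.

**Lemma 3.3.** *Suppose that every scheme of length $N$ has error at least $e$ on some system in $\mathcal C(\Sigma,M,\chi)$ with $\|b\|_*\le1$. Then, for every solver of cost $N$, there is a system in the class with $\|b\|_*\le1$ on which $\|\tilde x-x\|_B\ge e/2$ with probability at least $9/10$.*

*Proof.* Let the given system have dimensions $n,m$. Let its matrices act by left multiplication on $\mathbb R^{n\times K}$ and $\mathbb R^{m\times K}$, and take the right-hand side $be_1^T$. Denote the eigenspaces of $A$ in $\mathbb R^{n\times K}$ by $\mathcal X_1,\dots,\mathcal X_p$, and put $\mathcal X_0=\mathbb R^{m\times K}$. Rotate the system by independent Haar orthogonal maps $O_l$ of the spaces $\mathcal X_l$. This leaves $A$ unchanged and preserves the class.

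We reveal each $O_l$ only on a growing subspace $\mathcal K_l\subset\mathcal X_l$, initially spanned by the corresponding component of $be_1^T$. Conditionally on what has been revealed, $O_l$ is a uniformly distributed isometry from $\mathcal K_l^\perp$ to $(O_l\mathcal K_l)^\perp$.

Suppose that the solver submits a vector, either as a query or as its answer. If its component in $\mathcal X_l$ has a nonzero part orthogonal to $O_l\mathcal K_l$, the preimage of that part has a uniformly distributed direction in $\mathcal K_l^\perp$. We generate this direction by projecting a fresh standard Gaussian element of $\mathcal X_l$, and add that element to $\mathcal K_l$. The preimage of the submitted vector now lies in $\bigoplus_l\mathcal K_l$. For a query, we apply the unrotated $B$ or $B^T$ to this preimage, add the components of the result to the $\mathcal K_l$, and reveal their images. This determines the reply.

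At most $2N+1$ Gaussian elements of each $\mathcal X_l$ are needed, and we may draw them all in advance. Their rows span a subspace of $\mathbb R^K$ of dimension at most $(2N+1)(n+m)$, whose distribution is invariant under rotations. Let $a$ be the projection of $e_1$ onto its orthogonal complement. Then

$$
\mathbb E(1-\|a\|^2)\le(2N+1)(n+m)/K.
$$

For large $K$, it follows that $\|a\|\ge1/2$ with probability at least $9/10$.

Right multiplication by $a/\|a\|^2$ annihilates all the Gaussian elements. It commutes with $B$, $B^T$, and the spectral projectors of $A$, which are polynomials in $A$. It also maps the unrotated right-hand side and solution to $b$ and $x$. By induction on the queries, it maps the result of the $t$th product with $B^T$ to a vector $v_t$ of the form in Definition 3.1. It therefore maps the unrotated pair $(\tilde x_1,B^T\tilde x_2)$ to the output of a scheme of length $N$.

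The coefficients of this scheme are random, but the hypothesis covers all coefficients. Since the multiplication has norm $1/\|a\|$, the error of the solver is at least $\|a\|e$. Averaging over the rotations gives one fixed system with the stated property. ∎

Concavity of $\operatorname{arsinh}$ on $[0,\infty)$ and (2.3) give $\log(1/\rho)\le\gamma(\chi)/\sqrt\theta$. Together with the two lemmas, this proves the lower bound.

**Theorem 3.4.** *Let $\Sigma\subset[1,\kappa]$ be compact with at least $k\ge1$ points. Let $M>\kappa$ and $\chi>1$, and define $\theta$ by (2.4). Then, for $0<\varepsilon<1$,*

$$
N_*+1\ge\sqrt\theta\,(k+2)\,\frac{\log(1/(4M\varepsilon))}{\gamma(\chi)}.
$$

*Remark 3.5.* We always have $N_*\ge1$. To see this, take $A=\lambda I$ with $\lambda\in\Sigma$, $b_2=0$, and $b_1\neq0$ in the range of $B^T$. Replacing $B$ by $-B$ then changes the sign of the solution, and a solver of cost zero cannot detect the replacement. Thus the added $1$ in Theorem 3.4 does not affect orders of magnitude.

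## 4. Implementation

Let $R_t(w)=1-w\varphi_t(w)$ be the optimal residual polynomial of degree $t$ for $[1,\chi]$, and put $Q=R_t(B^TB)$. Then

$$
\|Q\|\le1,\qquad\|Q-P\|\le2e^{-t\gamma(\chi)}.\tag{4.1}
$$

Given an approximation $\tilde\Phi$ of $\Phi$, a *sweep* consists of the three steps

$$
\tilde h=B^T\varphi_t(BB^T)b_2,\qquad
\tilde x_1=\tilde h+\tilde\Phi(b_1-A\tilde h),\qquad
\tilde x_2=\varphi_t(BB^T)B(b_1-A\tilde x_1).\tag{4.2}
$$

The first and last steps each cost at most $t$, as does a product with $Q$. With $h=B^T(BB^T)^{-1}b_2$, we have $\tilde h=(I-Q)h$ and $B^T\tilde x_2=(I-Q)(b_1-A\tilde x_1)$. Replacing $Q$ by $P$ and $\tilde\Phi$ by $\Phi$ in these expressions gives the exact solution.

### 4.1. Finite termination

**Theorem 4.1.** *Let $\Sigma\subset[1,\kappa]$ consist of $k$ points, and let $M>\kappa$, $\chi>1$, and $0<\varepsilon<1$. Then (1.3) holds with $\theta$ given by (2.4). In particular,*

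$$
\lim_{M\to\infty}\liminf_{\varepsilon\to0}\frac{N_*\,\gamma(\chi)}{\log(1/\varepsilon)}
=\lim_{M\to\infty}\limsup_{\varepsilon\to0}\frac{N_*\,\gamma(\chi)}{\log(1/\varepsilon)}=k+2.
$$

*Proof.* The lower bound is Theorem 3.4. For the upper bound, write

$$
\prod_{\sigma\in\Sigma}(1-\lambda/\sigma)=1-\lambda\sum_{i=0}^{k-1}\pi_i\lambda^i.
$$

Then $\sum_i|\pi_i|\le2^k$ and $\Phi=\sum_i\pi_i(PA)^iP$. Perform one sweep with $\tilde\Phi=\sum_i\pi_i(QA)^iQ$. Horner's rule uses $k$ products with $Q$, so the total cost is at most $(k+2)t$.

Expand $\tilde x_1$ and $B^T\tilde x_2$ into products applied to $b_1$ or $h$. The absolute values of the coefficients sum to at most $6\cdot2^k$. Each product has at most $k+1$ factors $A$, at most $k$ factors $Q$, and at most two factors $I-Q$. Replacing the approximate projectors one at a time and using (4.1), we find

$$
\|\tilde x-x\|_B\le48(k+2)2^kM^{k+1}e^{-t\gamma(\chi)}\|b\|_*\le(8M)^{k+2}e^{-t\gamma(\chi)}\|b\|_*.
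$$

This proves (1.3). Finally, $r$ does not depend on $M$, so $\theta\to1$ as $M\to\infty$. ∎

Although the work of the $k+2$ solves cannot be shared, they need not be performed in succession.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, there is an iteration that in each round multiplies $B$ and $B^T$ by one block of $k+2$ vectors each, and whose error after $t$ rounds is at most*

$$
C(\Sigma,M,\chi)\,(t+1)^{2k+3}e^{-t\gamma(\chi)}\|b\|_*.
$$

*Proof.* The exact version of the preceding sweep consists of $k+2$ systems $BB^Ty^{(i)}=f^{(i)}$. Here $f^{(1)}=b_2$. For $i>1$, the vector $f^{(i)}$ is $B$ times a combination of $b_1,B^Ty^{(1)},\dots,B^Ty^{(i-1)}$ whose coefficients are polynomials in $A$.

Starting from zero, apply the second-order Richardson method [6] to all these systems at once:

$$
y^{(i)}_{t+1}=y^{(i)}_t+\frac4{(1+\sqrt\chi)^2}\big(f^{(i)}_t-BB^Ty^{(i)}_t\big)+e^{-2\gamma(\chi)}\big(y^{(i)}_t-y^{(i)}_{t-1}\big).
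$$

The vector $f_t^{(i)}$ is evaluated at the current iterates, so a round needs one block product with $B^T$ followed by one with $B$.

After diagonalizing $BB^T$, the homogeneous recurrence is described by $2\times2$ matrices with bounded entries and spectral radius $e^{-\gamma(\chi)}$. Their $t$th powers are bounded by $C(\chi)(t+1)e^{-t\gamma(\chi)}$. The error in system $i$ is forced only by errors in earlier systems. By induction on $i$, it is at most $C(\Sigma,M,\chi)(t+1)^{2i-1}e^{-t\gamma(\chi)}\|b\|_*$. ∎

The number of rounds is thus asymptotically that of the single solve (1.2). The factor $k+2$ in Theorem 4.1 is invisible to any argument that bounds only the polynomial degree.

### 4.2. General spectra

For general $\Sigma$ we use sweeps of fixed accuracy within iterative refinement. Let $\Sigma_\delta$ be the closed real $\delta$-neighborhood of $\Sigma$. The idea of representing inexactness by such a neighborhood is familiar from Greenbaum's analysis of rounding errors [9].

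**Lemma 4.3.** *There is an absolute constant $\delta_0\in(0,1/2]$ such that, if $0<\delta\le\delta_0M^{-4}$ and $r_j(\Sigma_\delta)\le\delta$, then*

$$
N_*\le Cj\sqrt\chi\,\log\frac1{\varepsilon\delta}.
$$

*Proof.* Choose $t=O(\sqrt\chi\log(1/\delta))$ so that $\|Q-P\|\le\delta/(3M)$. Fix $\lambda_0\in\Sigma$ and put

$$
T=PAP+\lambda_0(I-P),\qquad\tilde T=QAQ+\lambda_0(I-Q).
$$

The spectrum of $T$ lies in $\Sigma$, and $\Phi=T^{-1}P$. Since $\|\tilde T-T\|\le\delta$, the spectrum of the symmetric matrix $\tilde T$ lies in $\Sigma_\delta\subset[1/2,\infty)$.

Let $1-\lambda\pi(\lambda)$ attain $r_j(\Sigma_\delta)$. Both $\|\pi(\tilde T)-\tilde T^{-1}\|$ and $\|\tilde T^{-1}-T^{-1}\|$ are at most $2\delta$. Hence $\tilde\Phi=\pi(\tilde T)Q$ satisfies $\|\tilde\Phi-\Phi\|\le5\delta$.

The corresponding sweep costs $O(jt)$, and its errors are

$$
\begin{aligned}
\tilde x_1-x_1&=(I-\Phi A)(\tilde h-h)+(\tilde\Phi-\Phi)(b_1-A\tilde h),\\
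B^T(\tilde x_2-x_2)&=(P-Q)(b_1-Ax_1)-(I-Q)A(\tilde x_1-x_1).
\end{aligned}
$$

As $\|\Phi\|\le1$, we obtain $\|\tilde x-x\|_B\le CM^2\delta\|b\|_*$. Also, $\|\mathcal Az\|_*\le2M\|z\|_B$ for all $z$. The relative error and relative residual are therefore at most $CM^3\delta$, which is at most $\delta^{1/4}$ if $\delta_0$ is small enough. It suffices to apply $\lceil4\log(1/\varepsilon)/\log(1/\delta)\rceil$ sweeps to successive residuals. ∎

The lower bound involves $\Sigma^{-1}$, whereas Lemma 4.3 involves $\Sigma$. We connect them by the following bound of Christiansen, Simon, and Zinchenko [4]. Let $F\subset(0,\infty)$ be a finite union of nondegenerate closed intervals, and let $g_F$ be the Green function of its complement in the Riemann sphere with pole at $0$. Then

$$
r_j(F)\le2\exp\Big(-j\,g_F(\infty)+\sum_I\max_Ig_F\Big),\tag{4.3}
$$

where $I$ runs over the bounded gaps of $F$.

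**Lemma 4.4.** *If $E\subset[a,b]\subset(0,\infty)$ is compact and infinite, then for $j\ge d\ge1$,*

$$
r_j(E)\le4(b/a)^d\,r_d(E^{-1})^{j/d-1}.
$$

*Proof.* Let $R$ attain $s=r_d(E^{-1})$. By equioscillation, $R^{-1}([-s,s])$ is a union of at most $d$ real intervals in the convex hull of $E^{-1}$. Its reciprocal $F$ satisfies $E\subset F\subset[a,b]$, and

$$
g_F(\lambda)=d^{-1}\operatorname{arcosh}\big(|R(1/\lambda)|/s\big)\qquad\text{for real }\lambda\notin F.
$$

Thus $g_F(\infty)\ge d^{-1}\log(1/s)$. On $[a,b]$ we have $|R(1/\lambda)|\le(b/a)^d$, so the sum in (4.3) is at most $\log(2(b/a)^d/s)$. Now use $r_j(E)\le r_j(F)$. ∎

**Theorem 4.5.** *Let $\Sigma\subset[1,\kappa]$ be nonempty and compact, $\chi\ge2$, and $M\ge4\kappa$. Put*

$$
d=\min\{j:\ r_j(\Sigma^{-1})\le\kappa/M\},\qquad\Lambda=1+\frac{d\log4\kappa}{\log M}.
$$

1. *If $\varepsilon\le M^{-3}$, then $N_*\ge C^{-1}d\sqrt\chi\log(1/\varepsilon)$.*
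2. *If $M\ge4\kappa^2$ and $\varepsilon\le M^{-3\Lambda}$, then $N_*\le C\Lambda\,d\sqrt\chi\log(1/\varepsilon)$.*

*Moreover, $\Lambda\le C\min\{d,\sqrt\kappa\log4\kappa\}$.*

*Proof.* We have $d\ge1$ and $r_{d-1}(\Sigma^{-1})>\kappa/M$. Hence $\Sigma$ has at least $d$ points, and Theorem 3.4 applies with $k=d$ and $\theta\ge3/16$. Since $\log(1/(4M\varepsilon))\ge\frac13\log(1/\varepsilon)$, part 1 follows from (2.3) and Remark 3.5.

For part 2, let $R$ attain $r_d(\Sigma^{-1})$. Then $R(1/\lambda)=\prod_{i=1}^d(1-\sigma_i/\lambda)$ with $\sigma_i\in[1,\kappa]$. On $[1/2,\infty)$, this function has Lipschitz constant at most $2d(2\kappa)^d\le(4\kappa)^d$. With $\delta=\delta_0M^{-4}(4\kappa)^{-d}$, we get

$$
r_d\big((\Sigma_\delta)^{-1}\big)\le\kappa/M+M^{-4}\le M^{-1/2}.
$$

Since $\Sigma_\delta\subset[1/2,2\kappa]$, Lemma 4.4 gives

$$
r_j(\Sigma_\delta)\le4(4\kappa)^dM^{-(j/d-1)/2}.
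$$

This is at most $\delta$ for some $j\le C\Lambda d$. Also, $\log(1/\delta)\le C\Lambda\log M\le C\log(1/\varepsilon)$. Lemma 4.3 now proves part 2.

The last assertion follows from $\log4\kappa\le\log M$ and from the Chebyshev bound $d\le C\sqrt\kappa\log M$. ∎

## 5. Examples

In each of the following cases, the cost is determined up to absolute constants. We assume $\chi\ge2$ throughout.

*Example 5.1* (few eigenvalues and moderate conditioning). Let $M\ge8$ and $\varepsilon\le M^{-k-2}$. The largest value of $N_*$ over sets $\Sigma\subset[1,M/4]$ with at most $k$ points is

$$
\Theta\big(\min\{k,\sqrt M\}\,\sqrt\chi\,\log(1/\varepsilon)\big).
$$

For the lower bound, put $\kappa=M/4$ and $k'=\min\{k,1+\lfloor\sqrt{\kappa-1}/2\rfloor\}$. Let $\Sigma^{-1}$ consist of $k'$ equioscillation points for $r_{k'-1}([1/\kappa,1])$. Then $r_{k'-1}(\Sigma^{-1})\ge1/\cosh1>1/4$, so $d=k'$ in Theorem 4.5.

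The upper bound with $k$ follows from Theorem 4.1. The upper bound with $\sqrt M$ is of the known order [15] and can be obtained as follows. Take $t=O(\sqrt\chi)$ such that $|R_t|\le1/2$ on $[1,\chi]$, and precondition MINRES by $\operatorname{diag}(I,M^{-2}\varphi_t(BB^T)^{-1})$. The bounds of Rusten and Winther [14] place the eigenvalues in $[-2M,-M/3]\cup[1/4,2M]$, so $O(\sqrt M\log(M/\varepsilon))$ steps suffice.

A condition number of order $k^2$ is therefore already enough to force a constant fraction of the $k+2$ full solves.

*Example 5.2* (a good approximation on the nullspace only). Let $\Sigma=[1,\kappa]$ with $\kappa\ge2$, and let $M\ge4\kappa^2$ and $\varepsilon\le M^{-3}$. Then

$$
N_*=\Theta\big(\sqrt\kappa\,\log M\,\sqrt\chi\,\log(1/\varepsilon)\big).
$$

Indeed, $d=\Theta(\sqrt\kappa\log M)$, and Lemma 4.3 applies with $\delta=\delta_0M^{-4}$ and $j=O(\sqrt\kappa\log M)$.

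It is observed in [10, Example 2.8] that $G$ can be a much better approximation on the nullspace than on the whole space. Most of this advantage survives inner iterations, but a factor $\log M$ in the cost per digit is unavoidable.

*Example 5.3* (large outliers). Let $\sigma\ge2$, let $\nu\ge1$ be an integer, and take

$$
\Sigma=[1,\sigma]\cup\{\kappa/i^2:1\le i\le\nu\},\qquad\kappa\ge(4\sigma\nu^2)^2,\qquad M=\kappa^2.
$$

With exact constraint solves, $\nu+O(\sqrt\sigma\log(M/\varepsilon))$ steps suffice, because one root of the residual polynomial removes each outlier. With inner iterations and $\varepsilon\le\kappa^{-6\nu}$, we have instead

$$
N_*=\Theta\big(\nu\,\sqrt\sigma\,\log\kappa\,\sqrt\chi\,\log(1/\varepsilon)\big).\tag{5.1}
$$

By Example 5.2, this is of the order of $\nu$ times the cost for $[1,\sigma]$ alone with the same $M$.

To prove the lower bound, let $R$ have degree $d$, with $R(0)=1$ and $|R|\le1/\kappa$ on $\Sigma^{-1}$. For the nodes $\mu_i=i^2/\kappa$, the Lagrange values at zero satisfy

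$$
|\ell_i|=\frac{2(\nu!)^2}{(\nu-i)!\,(\nu+i)!}\le2.
$$

Hermite's formula gives

$$
1-\sum_i\ell_iR(\mu_i)=\frac1{2\pi\mathrm i}\oint_{|z|=1/\sigma}\frac{R(z)}z\prod_i\frac{-\mu_i}{z-\mu_i}\,dz.
$$

The left side is at least $1/2$. On the contour, each factor of the product has modulus at most $2\sigma\nu^2/\kappa\le\kappa^{-1/2}$. Bernstein's growth bound for polynomials on $[1/\sigma,1]$ gives $|R(z)|\le\kappa^{-1}e^{Cd/\sqrt\sigma}$ there. Hence $d\ge C^{-1}\nu\sqrt\sigma\log\kappa$, and part 1 of Theorem 4.5 applies.

For the upper bound, put $\delta=\delta_0\kappa^{-8\nu}$ and $\psi(\lambda)=\prod_i(1-i^2\lambda/\kappa)$. Then $|\psi|\le1$ on $[1/2,\sigma+1/2]$, and $|\psi|\le\delta\kappa^\nu\le\delta^{1/2}$ within distance $\delta$ of the outliers. A Chebyshev residual polynomial of degree $j=O(\nu\sqrt\sigma\log\kappa)$ has modulus at most $\delta$ on that interval and at most $(4\kappa)^j$ on $[0,2\kappa]$. Its product with $\psi^s$, for a suitable $s=O(1+j/\nu)$, has modulus at most $\delta$ on $\Sigma_\delta$ and degree $O(j+\nu)$. Lemma 4.3 completes the proof of (5.1).

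## 6. Conclusion

We have determined the cost of finite termination when a constraint preconditioner is applied through products with $B$ and $B^T$. For any $k$ prescribed reduced eigenvalues, high accuracy requires the work of $k+2$ complete inner solves in the worst case, up to a factor that tends to one as $M\to\infty$. The solves may run concurrently, but relaxed tolerances, warm starts, recycling, and randomization cannot reduce their total worst-case cost in this limit.

The difficult systems have large dimension and reduced eigenvalues of high multiplicity. The results therefore do not exclude savings when $n-m$ is small, or for methods that read the entries of $B$. Rounding errors have not been considered.

For general spectra, the bounds of Theorem 4.5 differ by the factor $\Lambda$. This factor is bounded when the reduced condition number is bounded, and it can be removed in all three examples of section 5. We do not know the optimal cost up to absolute constants for every spectrum.
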